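\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{{\bf R}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\vol}{{\rm vol}}

\begin{document}
\title{How Many Explanations Does a Typical DNA Sequence Have?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parametric inference lists the maximum a posteriori explanations of an observed sequence for all values of the model parameters. For the CpG island hidden Markov model and a sequence of length $n$, Pachter and Sturmfels bounded the length of this list by $O(n^{5.25})$. We ask how long the list is for a typical sequence. For the model with two hidden states and $l\ge 2$ letters, we prove that a random sequence has $\Theta(n^{l(l+1)/(l+3)})$ explanations, while the maximum over all sequences is $\Theta(n^{l^2/(l+1)})$. For DNA the two exponents are $20/7$ and $16/5$. The second result rests on a new vertex bound for lattice polytopes whose integer sections are lattice polytopes. Unlike the classical bound of Andrews, it does not depend on the height of the polytope.
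\end{abstract}

\section{The Size of a Parametric Annotation}

This paper determines the order of growth of the Newton polytopes that Pachter and Sturmfels \cite{PS1} attached to the problem of finding CpG islands. There are three conclusions:

\textbf{(a) A random DNA sequence of length $n$ has on the order of $n^{20/7}$ explanations.}

\textbf{(b) The largest possible number of explanations has the order $n^{16/5}$.}

\textbf{(c) The Newton polytopes are layered, and layered polytopes have few vertices.}

\vskip .1cm

An \emph{explanation} of a sequence $\sigma$ is an assignment of hidden states that is the most probable one on an open set of parameters. As in \cite{PS1,PS2}, assignments with the same monomial are counted once, so explanations are the vertices of a Newton polytope. We write $V(\sigma)$ for their number. It is the length of the list that the polytope propagation algorithm of \cite{PS1}, or any other method of parametric inference, has to produce.

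The published bounds on $V(\sigma)$ concern the worst case. They are $O(n^{5.25})$ for four letters \cite[Theorem 1]{PS1} and $O(n^{10/3})$ for two letters \cite[Corollary 8]{PS2}, and both come from a theorem of Andrews \cite{An}. If one first fixes the initial and final hidden states, then the same theorem gives the exponent $l(l+1)/(l+2)$ for $l$ letters. Statement (b) shows that this exponent is still too large, and statement (c) is the reason. Sharp results are known for some neighboring problems. Kuo \cite{Ku} showed that the count is bounded for a Markov chain without observations. Vinzant \cite{Vi} showed that the bound $O(n^{2/3})$ of \cite{GBN} for two-parameter alignment is attained by binary sequences. Elizalde and Woods \cite{EW} bounded the number of inference functions, where all observations are treated at once, and built models that attain their bound. For typical inputs there are extensive computations of alignment polytopes \cite{DHWSP}, but we know of no earlier result of the kind (a).

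The following informal count predicts both exponents. Cut the sequence into $n/L$ blocks of length $L$. Each block may hold a candidate island, which is accepted on one side of a hypersurface in an $l$-dimensional parameter space. These hypersurfaces cut out about $(n/L)^l$ regions, as long as they are different from each other. Now the score of an island depends only on its letter counts. A designed sequence can use $L^l$ different count vectors, whereas a random one offers only about $L\cdot L^{(l-1)/2}$. Setting $n/L$ equal to these two numbers gives (b) and (a). The main work is to show that nothing else contributes more, not even by a logarithmic factor.

Section 2 states the theorems and describes the polytopes. Section 3 proves (c) and the upper bound in (b), and Section 4 gives the matching construction. Sections 5 and 6 prove the two halves of (a).

\section{The Newton Polytope of the Two-State Model}

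Fix $l\ge2$ and let $\sigma\in\{1,\ldots,l\}^n$. The hidden Markov model with two states has transition parameters $s_{ij}$ and output parameters $t_{ia}$. Its coordinate polynomial is
\[
f_\sigma\;=\;\sum_{h\in\{0,1\}^n}t_{h_1\sigma_1}s_{h_1h_2}t_{h_2\sigma_2}\cdots s_{h_{n-1}h_n}t_{h_n\sigma_n},
\]
and $V(\sigma)$ is the number of vertices of the Newton polytope $NP(f_\sigma)$. The CpG island model is the case $l=4$, and the islands are the runs of ones in $h$.

By a \emph{random sequence} we mean the output of a fixed stationary hidden Markov chain with any finite number of states and with positive transition and output probabilities. This includes independent letters, as well as samples from the CpG island model itself. We write $A\lesssim B$ for $A=O(B)$. Implied constants, and positive constants called $c$ or $C$, may depend on $l$ and on this source.

\begin{thm}\label{typical}
Let $\alpha=l(l+1)/(l+3)$. A random sequence $\sigma$ of length $n$ satisfies ${\bf E}\,V(\sigma)=\Theta(n^\alpha)$. Moreover, for every $\delta>0$ there are $c_\delta,C_\delta>0$ such that, for all large $n$,
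\[
{\rm Prob}\bigl(c_\delta n^\alpha\le V(\sigma)\le C_\delta n^\alpha\bigr)\;\ge\;1-\delta .
\]
\end{thm}

\begin{thm}\label{worst}
The maximum of $V(\sigma)$ over all sequences of length $n$ is $\Theta(n^{l^2/(l+1)})$.
\end{thm}

We use the familiar description of the model as an Ising chain (see, e.g., \cite{AG}). Let $e_1,\ldots,e_l$ be the unit vectors, put $N(h)=\sum_jh_je_{\sigma_j}$, and let $m(h)$ be the number of transitions from $1$ to $0$ in $h$. If $|N|$ is the coordinate sum of $N$, then the exponents of $s_{10},s_{01},s_{11},s_{00}$ are
\[
m,\qquad m+h_n-h_1,\qquad |N|-h_n-m,\qquad n-1-|N|+h_1-m .
\]
Thus $(N,m,h_1,h_n)$ are affine coordinates on $NP(f_\sigma)$. Each vertex lies on exactly one of the four faces obtained by fixing the \emph{end values} $h_1,h_n$. We identify such a face with the convex hull $P\subset\R^l\times\R$ of the points $(N(h),m(h))$. Up to a term that depends on $h$ only through its end values, the logarithm of the monomial of $h$ is the \emph{score}
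\[
x\cdot N(h)-\Gamma\, m(h),\qquad\hbox{where}\quad
x_a=\log\frac{t_{1a}s_{11}}{t_{0a}s_{00}},\quad
\Gamma=\log\frac{s_{00}s_{11}}{s_{01}s_{10}} .
\]
We call $h$ \emph{optimal} if it has the largest score among the strings with its end values.

Every pair $(x,\Gamma)$ comes from stochastic matrices. Indeed, take $t_{0a}=1/l$ and $t_{1a}$ proportional to $\exp(x_a)$, and note that $s_{11}/s_{00}$ takes all positive values while $\Gamma$ is held fixed. Our proofs of the lower bounds therefore remain valid if only stochastic parameters are allowed.

The case $\Gamma<0$ is reduced to $\Gamma>0$ by complementing $h$ at all odd positions. Up to additive constants, this replaces $m$ by $-m$ and $N(h)$ by $\sum_j\chi_jh_je_{\sigma_j}$ with $\chi_j=(-1)^j$. We call the result the \emph{twisted} problem. The original problem, with $\chi_j=1$, is \emph{plain}. In both cases we put, for an interval $I$ of positions,
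\[
N(I)=\sum_{j\in I}\chi_je_{\sigma_j}\qquad\hbox{and}\qquad y(I)=x\cdot N(I).
\]

\begin{prop}\label{edges}
Let $\Gamma>0$, and let $h,h'$ be optimal strings with the same end values, in the plain or the twisted problem. The difference of their points is a signed sum of vectors $(N(I),\varepsilon)$, where $I$ is an interval, $\varepsilon\in\{0,\pm1\}$ and $y(I)=\varepsilon\Gamma$. Consequently, every edge of $P$ is parallel to an integer vector with last coordinate $0$ or $1$.
\end{prop}

\begin{proof}
Checking one pair of adjacent positions at a time gives $m(h\wedge h')+m(h\vee h')\le m(h)+m(h')$. Hence $h\wedge h'$ is optimal too. We get $h$ from $h\wedge h'$ by changing zeros to ones on some disjoint, non-adjacent intervals $I$. Each change adds a vector $(N(I),\varepsilon)$, regardless of the other changes. No single change raises the score, and together they preserve it, so each of them preserves it. The same applies to $h'$, and the first claim follows. An edge that is not parallel to $(0,1)$ is the optimal face for some parameters with $\Gamma\ne0$. After twisting if necessary, the vectors just found are differences of points on that edge.
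\end{proof}

The next proposition produces words that force a hidden state. Such words are called \emph{barriers} in the work of Lember and Koloydenko \cite{LK}.

\begin{prop}\label{barrier}
Let $\Gamma>0$, and let $J\subset[2,n-1]$ be an interval such that $y(I)>-\Gamma$ for all subintervals $I$. If $I_1,I_2\subset J$ are disjoint intervals with $y(I_1),y(I_2)>\Gamma$, then every optimal string equals $1$ at all positions between $I_1$ and $I_2$. The same holds with $-y$ in place of $y$ and $0$ in place of $1$.
\end{prop}

\begin{proof}
An optimal string has a one in each $I_i$, since otherwise filling $I_i$ with ones gains at least $y(I_i)-\Gamma>0$. A zero between $I_1$ and $I_2$ would thus belong to a run $I\subset J$ of zeros flanked by ones. Filling this run gains $y(I)+\Gamma>0$. The last sentence follows by exchanging the two states.
\end{proof}

\section{Layered Lattice Polytopes}

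We refer to the last coordinate of $\R^l\times\R$ as the \emph{height}.

\begin{defn}
A lattice polytope in $\R^l\times\R$ is \emph{layered} if each of its edges is parallel to an integer vector of height $0$ or $1$.
\end{defn}

Equivalently, all sections at integer heights are lattice polytopes. Except that horizontal edges are allowed, these are the $1$-integral polytopes that Liu \cite{Li} studied in Ehrhart theory.

\begin{thm}\label{layered}
Let $l\ge1$, let $n_1,\ldots,n_l\ge1$ and put $w=n_1\cdots n_l$. A layered polytope in the prism $[0,n_1]\times\cdots\times[0,n_l]\times\R$ has $O(w^{l/(l+1)})$ vertices.
\end{thm}

By Proposition \ref{edges}, the case $n_1=\cdots=n_l=n$ is the upper bound in Theorem \ref{worst}. The lower bound in Theorem \ref{worst} then shows that the exponent $l/(l+1)$ is best possible for $l\ge2$.

We use the following known facts.
\begin{enumerate}
\item[(G1)] A full-dimensional lattice polytope $Q\subset\R^d$ has $O(\vol(Q)^{(d-1)/(d+1)})$ vertices \cite{An}. Adding a cube does not lower the number of vertices, so the bound holds for every lattice polytope if $\vol(Q)$ is replaced by $\vol(Q+[0,1]^d)$.
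\item[(G2)] A full-dimensional lattice polytope $Q\subset\R^d$ is mapped by an affine automorphism of $\Z^d$ into an axis-parallel box of volume $O(\vol(Q))$ \cite{BV}.
\item[(G3)] For a $d$-polytope in $[0,1]^d$ we have $\sum_G\vol_{d-2}(G)\,\theta_G\lesssim1$, where $G$ runs over the ridges and $\theta_G$ is the angle between the outer normals of the two facets at $G$. This is the monotonicity of the intrinsic volume of degree $d-2$ \cite{Sc}.
\item[(G4)] For a lattice $\Lambda$ with dual $\Lambda^*$ and a rational subspace $S$, the covolumes satisfy $\det(\Lambda\cap S)=\det(\Lambda)\det(\Lambda^*\cap S^\perp)$.
\end{enumerate}

Counting facet normals and using induction on the facets is a classical way to prove (G1); see \cite{An,KS}. The additional ingredient here is an inequality for the perimeters of the facets.

\begin{prop}\label{perimeter}
Let $d\ge3$, and let $Q\subset[0,1]^d$ be a $d$-polytope with vertices in a lattice $\Lambda$. For a facet $F$, let $R_F$ be the length of its primitive normal vector in $\Lambda^*$. Then
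\[
\sum_F \vol_{d-2}(\partial F)\,R_F^{-1/2}\;\lesssim\;1,
\]
with a constant that depends only on $d$.
\end{prop}

\begin{proof}
Put $\Delta=\det\Lambda$. For any face $G$, let $a_G$ be its volume divided by the covolume of the lattice in its affine span. The surface area of $Q$ is at most $2d$, so (G4) gives $\Delta\sum_Fa_FR_F\le 2d$. The normalized volume of a lattice simplex is at least that of each of its facets. Triangulating $F$, we get $\sum_{G\subset F}a_G\lesssim a_F$, where the sum is over ridges.

For a ridge $G=F\cap F'$, fact (G4) gives $\vol_{d-2}(G)\le a_G\Delta R_FR_{F'}\theta_G$. Therefore
\[
\vol_{d-2}(G)\,R_F^{-1/2}\;\le\;\bigl(\vol_{d-2}(G)\,\theta_G\bigr)^{1/2}\,\bigl(\Delta\, a_GR_{F'}\bigr)^{1/2}.
\]
Sum over the ordered pairs $(F,F')$ of adjacent facets and apply the Cauchy--Schwarz inequality. The first of the two resulting sums is bounded by (G3), and the second by the previous paragraph.
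\end{proof}

For the induction we must place each facet in a small prism. The \emph{middle section} of a polytope is its horizontal section halfway between top and bottom.

\begin{prop}\label{prism}
Let $P\subset\R^l\times\R$ be layered and full-dimensional, with middle section of volume $w$. Then $w\gtrsim1$, and an affine lattice automorphism that preserves height maps $P$ into a prism as in Theorem \ref{layered} whose base has volume $O(w)$.
\end{prop}

\begin{proof}
We may assume that the heights range over $[0,H]$. Twice the middle section is a full-dimensional lattice polytope in $\R^l$. Hence $w\gtrsim1$, and by (G2) we may assume that its coordinate widths $n_i\ge1$ have product $O(w)$.

Fix $i$, and let $f(t)$ and $g(t)$ be the maximum and minimum of the $i$th coordinate on the section at height $t$. Then $f$ is concave with integer slopes, and $g$ is convex. Since $f-g$ is concave and non-negative, $f-g\le2(f-g)(H/2)=n_i$. Choose an affine function $\ell$ with $g\le\ell\le f$, and let $v_i$ be a one-sided slope of $f$ at $H/2$. The concave function $f-\ell$ takes values in $[0,n_i]$, so the slope of $\ell$ differs from $v_i$ by at most $2n_i/H$. It follows that the $i$th coordinate minus $v_it$ varies by at most $4n_i$ on $P$. These integer shears and a translation give the required map.
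\end{proof}

\begin{proof}[Proof of Theorem \ref{layered}]
Adding a unit cube keeps the polytope $P$ layered, so we may assume that $P$ is full-dimensional. Suppose $l=1$. At most two edges are horizontal, and each direction $(v,1)$ occurs at most twice. The corresponding values $|v|$ add up to at most $2w$. Hence there are $O(\sqrt w)$ edges.

Now let $l\ge2$, and let $n_1$ be the largest of the $n_i$. Write $(p,q)\in\Z^l\times\Z$ for the primitive outer normal of a facet $F$, and let $\rho_F$ be the length of $(p_1n_1,\ldots,p_ln_l)$. The normals at a vertex span $\R^{l+1}$, so every vertex lies on a facet with $p_1\ne0$. We consider only these facets. They satisfy $\rho_F\ge n_1$, and for $R\ge n_1$ only $O(R^l/w)$ vectors $p$ give $\rho_F\le R$.

Such a facet is not horizontal, so it has an edge direction $(v,1)$. Thus $q=-p\cdot v$, the vector $p$ is primitive, and the lattice parallel to $F$ is $(p^\perp\cap\Z^l)\oplus\Z(v,1)$. With respect to this lattice, $F$ is a layered polytope in $\R^{l-1}\times\R$. Let $w_F$ be the volume of its middle section in these coordinates. By Proposition \ref{prism} and induction, $w_F\gtrsim1$ and $F$ has $O(w_F^\theta)$ vertices, where $\theta=(l-1)/l$. If the $i$th coordinate is divided by $n_i$ for all $i$, then by (G4) the middle section of $F$ gets the Euclidean volume $w_F\rho_F/w$.

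We shall twice use the following estimate. If $w_1,\ldots,w_k\gtrsim1$ and $0<\beta\le1/l$, then
\begin{equation}\label{holder}
\sum_j w_j\,j^\beta\lesssim A\qquad\hbox{implies}\qquad\sum_jw_j^\theta\lesssim A^{1/(1+\beta)} .
\end{equation}
Indeed, $k\lesssim A^{1/(1+\beta)}$. Since $\theta(1+\beta)<1$, H\"older's inequality bounds $\sum w_j^\theta$ by a constant times $A^\theta(\sum_{j\le k}j^{-\beta\theta/(1-\theta)})^{1-\theta}\lesssim A^\theta k^{1-\theta(1+\beta)}$.

\emph{Facets with $q=0$.} These project onto distinct facets of the projection of $P$ to $\R^l$. After the rescaling that projection has bounded surface area, so $\sum w_F\rho_F\lesssim w$. If we list the facets by increasing $\rho_F$, then the $j$th has $\rho_F\gtrsim(jw)^{1/l}$. By (\ref{holder}) with $\beta=1/l$ and $A=w^{1-1/l}$, they contain $O(w^{(l-1)/(l+1)})$ vertices.

\emph{Facets with $q<0$.} Group them by the number $H\in 2^{\Z}$ with $H/2<\rho_F/|q|\le H$. Normalize the lowest vertex of $P$ to have height $0$. Comparing the values of $(p,q)$ at this vertex and at a point of $F$ of height $t$, we find $|q|t\le\sum|p_i|n_i\le l\rho_F$. So $F$ lies at heights at most $lH$. Put $H_0=w^{1/(l+1)}$. By (G1), all the groups with $H\le H_0$ together contain
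\[
O\bigl((wH_0)^{l/(l+2)}\bigr)\;=\;O\bigl(w^{l/(l+1)}\bigr)
\]
vertices.

Fix a group with $H>H_0$. The part of $P$ at heights at most $lH$ is a lattice polytope, because $P$ is layered and $lH$ is an integer. Rescale it by $n_1,\ldots,n_l,lH$ and apply Proposition \ref{perimeter}. For a facet in our group, $R_F^2=\rho_F^2+(qlH)^2\lesssim\rho_F^2$. Also, the boundary of a facet has at least the volume of its middle section. Hence
\[
\sum w_F\,\rho_F^{1/2}\;\lesssim\;w .
\]
The group has $O((R^l/w)(R/H))$ facets with $\rho_F\le R$, since $1\le|q|<2R/H$ for these. So its $j$th facet has $\rho_F\gtrsim(jwH)^{1/(l+1)}$. We apply (\ref{holder}) with $\beta=1/(2l+2)$ and $A=w(wH)^{-\beta}$. The number of vertices in the group is at most a constant times
\[
\bigl(w^{2l+1}/H\bigr)^{1/(2l+3)}\;=\;w^{l/(l+1)}\,(H_0/H)^{1/(2l+3)} .
\]
The sum over $H>H_0$ is a convergent geometric series. Facets with $q>0$ are handled by turning $P$ upside down.
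\end{proof}

\section{Sequences with Many Explanations}

Both lower bounds come from one construction. The idea of encoding integer hyperplanes in words and counting their distinct intersections appears in \cite[\S4]{EW}, for a specially built model and with one observation per hyperplane. We need a version for the two-state model which also tolerates bent hyperplanes.

In this section and the next we work with the plain problem and $\Gamma=1$. Let $\pi$ be a positive probability vector, and let $\R^l_0$ be the space of vectors with coordinate sum zero. For a large integer $L$, and for $L'=L$ or $L'=\sqrt L$, define a linear map by
\[
\Psi(s\pi+\xi)\;=\;s\pi/L+\xi/L'\qquad(s\in\R,\ \xi\in\R^l_0).
\]
The lattice $\Lambda=\Psi(\Z^l)$ has covolume $1/K$, where $K=L(L')^{l-1}$. We replace the parameter $x$ by the vector $z$ with $x=\Psi^{\sf T}z$, so that $y(I)=z\cdot\Psi N(I)$.

Fix a basis $u_1,\ldots,u_l$ of $\R^l$, and let $z_0$ be the solution of $z_0\cdot u_1=\cdots=z_0\cdot u_l=1$. We use the coordinates $\zeta_i=z\cdot u_i-1$ and the maximum norm in these coordinates. Let $U$ be the open cube $\|\zeta\|_\infty<r$ around $z_0$. For an interval $J$, let $g_J(z)$ be the maximum of $y(I)$ over all subintervals $I$ of $J$.

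\begin{defn}\label{switch}
An interval $J\subset[2,n-1]$ is a \emph{switch of type $i$} if the following hold.
\begin{enumerate}
\item[(i)] It splits into consecutive intervals $I_1,I_0,I_2$ such that, for all $z\in U$, we have $y(I_1),y(I_2)<-1$ and the maximum $g_J(z)$ is attained inside $I_0$.
\item[(ii)] The function $g_J-1-\zeta_i$ is $\frac12$-Lipschitz on $U$, and its absolute value at $z_0$ is at most $r/4$.
\end{enumerate}
A \emph{crossing} of switches $J_1,\ldots,J_l$ of types $1,\ldots,l$ is a point $z\in U$ with $g_{J_i}(z)=1$ for all $i$.
\end{defn}

\begin{prop}\label{crossings}
Any $l$ switches of types $1,\ldots,l$ have a crossing. The number of distinct crossings is at most $V(\sigma)$.
\end{prop}

\begin{proof}
By (ii), the map $\zeta\mapsto(\zeta_i+1-g_{J_i})_{i}$ is a contraction of the cube $\|\zeta\|_\infty\le r/2$ into itself. Its fixed point is a crossing.

If $g_J(z)<1$ then every optimal string vanishes on $I_0$, by Proposition \ref{barrier}. If $g_J(z)>1$ then no optimal string vanishes on all of $I_0$. For a crossing $z$, let $S(z)$ be the set of switches with $g_J(z)\ge1$. Increase all coordinates $\zeta_i$ by the same small amount. By (ii), each $g_J$ increases strictly, so we now have $g_J>1$ on $S(z)$ and $g_J<1$ for all other switches. Choose in advance one string for each vertex of $NP(f_\sigma)$. One of these strings is optimal at the new point, and $S(z)$ can be read off from it. Hence there are at most $V(\sigma)$ different sets $S(z)$.

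Suppose that $S(z)=S(z')$, and put $d=\zeta(z')-\zeta(z)$. For a switch $J$ of type $i$ with $g_J(z)=1$ we get $0\le g_J(z')-g_J(z)\le d_i+\|d\|_\infty/2$. Exchanging $z$ and $z'$ gives $0\le-d_i+\|d\|_\infty/2$. This holds for all $i$, so $d=0$.
\end{proof}

\begin{prop}\label{hyperplanes}
Fix a ball ${\cal B}\subset\R^l$ and $c>0$. There is $c'>0$ such that, for all large $L$, any family of at least $cK^l$ linearly independent $l$-tuples in $\Lambda\cap{\cal B}$ spans at least $c'K^l$ distinct affine hyperplanes.
\end{prop}

\begin{proof}
Let $\nu\in\Lambda^*$ be the primitive normal of such a hyperplane. The lattice in the hyperplane has covolume $|\nu|/K$. The points of $\Lambda\cap{\cal B}$ on the hyperplane span it, so a triangulation using all of them shows that there are $O(K/|\nu|)$ of them.

The vectors $\nu\in\Lambda^*$ correspond to vectors $p\in\Z^l$ through $\nu\cdot\pi=L\,p\cdot\pi$ and $\nu_a-\nu_b=L'(p_a-p_b)$. So $|\nu|\gtrsim L'$ for $\nu\neq0$, and the number of non-zero $\nu$ with $|\nu|\le R$ is $O((R/L')^{l-1}(1+R/L))$. For each $\nu$, only $O(|\nu|)$ lattice hyperplanes meet ${\cal B}$. Summing over dyadic ranges of $|\nu|$, we bound the number of tuples with $|\nu|\le\varepsilon K$ by a constant times
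\[
\sum_{0<|\nu|\le\varepsilon K}|\nu|\,(K/|\nu|)^l\;\lesssim\;K^l\bigl(\varepsilon+(L')^{1-l}\log K\bigr).
\]
For a small fixed $\varepsilon$ and large $L$ this is less than half of the family. Each hyperplane with $|\nu|>\varepsilon K$ contains $O(\varepsilon^{-l})$ tuples.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{worst}]
Take $L'=L$, so that $\Psi(v)=v/L$ and $K=L^l$. Put $z_0=(e_1-e_2)/(4l)$. The hyperplane $z_0\cdot u=1$ meets the interior of the cube $4le_1+[0,1]^l$, and we choose the basis $u_1,\ldots,u_l$ in this intersection. For $v\in\{0,\ldots,L\}^l$, let $\phi_v$ be any word with letter counts $v$, and form the word
\[
2^{5lL}\;\,1^{2lL}\,\phi_v\,1^{2lL}\;\,2^{5lL},
\]
where exponents denote repetition of a letter. Let $I_1,I_2$ be the two outer runs and $I_0$ the rest.

If $r$ is small, then throughout $U$ we have $5lz_2<-1$ and $2lz_1>\sum_a|z_a|$. Thus $y(I_1),y(I_2)<-1$, and every non-empty prefix and suffix of $I_0$ has $y>0$. So (i) holds, with $g_J(z)=y(I_0)=z\cdot(4le_1+v/L)$. Condition (ii) holds whenever $4le_1+v/L$ is within a small fixed distance of $u_i$.

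Concatenate all these words, with an extra letter at each end. The result has length $O(L^{l+1})$ and contains $\Omega(K)$ switches of each type. For $l$ of them, one of each type, the points $4le_1+v/L$ are linearly independent, and their affine span is $\{u:z\cdot u=1\}$, where $z$ is the crossing. Propositions \ref{crossings} and \ref{hyperplanes} give $V(\sigma)\gtrsim L^{l^2}$. Choose $L$ of order $n^{1/(l+1)}$ and pad the sequence to length $n$.
\end{proof}

\section{Switches in a Random Sequence}

From now on $\sigma$ is random and $\pi$ is the distribution of one letter. We put
\[
L=12\lceil n^{2/(l+3)}\rceil,\qquad L'=\sqrt L,\qquad K=L^{(l+1)/2} .
\]
Then $n/L=\Theta(K)$ and $K^l=\Theta(n^\alpha)$. For an interval $I$ let $B(I)=\sum_{j\in I}\chi_j(e_{\sigma_j}-\pi)\in\R^l_0$. Besides stationarity and the positivity of all word probabilities, we need three properties of the source.
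\begin{enumerate}
\item[(S1)] Conditioning on $\sigma_1,\ldots,\sigma_j$ changes the probability of any event about the later letters by at most a constant factor $\kappa$, in either direction.
\item[(S2)] In the plain and the twisted case, the path $\tau\mapsto\lambda^{-1/2}B([1,\tau\lambda])$ converges in distribution, as $\lambda\to\infty$, to a non-degenerate Brownian motion in $\R^l_0$. In particular, for large $\lambda$ it stays on $[0,10]$ within any fixed distance of a given continuous path from $0$ with probability bounded below.
\item[(S3)] The letter counts of $k$ consecutive letters take any given value with probability $O(k^{-(l-1)/2})$.
\end{enumerate}
Property (S1) holds because the conditional and the stationary probabilities of the next state of the source both lie between the least transition probability and $1$. The convergence in (S2) is the functional central limit theorem for exponentially $\varphi$-mixing sequences \cite{Bi}, applied to consecutive pairs of letters. Given the states of the source, the letters are independent with probabilities bounded below. So $x\cdot B([1,k])$ has variance $\Omega(k)$ for each non-constant vector $x$, which is the non-degeneracy. Under the same conditioning, the letters emitted by the most frequent state have multinomial counts with $\Omega(k)$ trials. This gives (S3).

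\begin{proof}[Proof of the lower bounds in Theorem \ref{typical}]
\emph{Step 1: finding switches.} Choose $z_0\neq0$ with $z_0\cdot\pi=0$, and $\xi\in\R^l_0$ with $z_0\cdot\xi=1$. Choose the basis $u_1,\ldots,u_l$ in the hyperplane $z_0\cdot u=1$ so that the coordinate sum $d_i$ of $u_i$ lies in $(1,2)$. Let $\psi_i:[0,10]\to\R^l$ be the path from $0$ with velocity $u_i/d_i$ on $[4,4+d_i]$ and velocity $\pi-\xi$ elsewhere. The function $z_0\cdot\psi_i$ rises by $1$ on $[4,4+d_i]$ and falls at unit speed elsewhere.

Place $\Theta(K)$ disjoint blocks of length $10L$ in $[2,n-1]$. For a block $J$ and $\tau\in[0,10]\cap\frac1L\Z$, let $W(\tau)$ be the image under $\Psi$ of the counts of its first $\tau L$ letters. We say that $J$ has \emph{shape $i$} if $|W-\psi_i|\le\eta$ throughout.

For $\tau\le\tau'$, the difference $z_0\cdot(\psi_i(\tau')-\psi_i(\tau))$ attains its maximum $1$ only at $(4,4+d_i)$. Hence, if $r$ and $\eta$ are small, $J$ has shape $i$ and $z\in U$, then every pair $(\tau,\tau')$ maximizing $z\cdot(W(\tau')-W(\tau))$ is within $1/12$ of $(4,4+d_i)$. Moreover, the vectors $W(\tau')-W(\tau)$ for these pairs, which are the gradients of $g_J$, are as close to $u_i$ as we wish. This gives the Lipschitz condition in Definition \ref{switch}. It also gives (i), with $I_1$ and $I_2$ the first and last $2L$ positions. Decreasing $\eta$ further ensures $|g_J(z_0)-1|\le r/4$. So a block of shape $i$ is a switch of type $i$. By (S1) and (S2), with probability tending to one there are at least $cK$ blocks of each shape.

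\emph{Step 2: no count vector is likely.} For any block $J$ and $z\in U$, let $\tau$ be the first minimizer of $z\cdot W$ on $[3,13/3]$, and let $\tau'$ be its first maximizer on $[14/3,7]$. Put $v_J(z)=W(\tau')-W(\tau)\in\Lambda$. If $J$ has shape $i$, then $(\tau,\tau')$ is one of the maximizing pairs above. Thus $g_J(z)=z\cdot v_J(z)$, the vector $v_J(z)$ is close to $u_i$, and $\tau'$ is at least $1/4$ away from $14/3$ and $7$. We claim that, for fixed $z\in U$ and $v\in\Lambda$,
\begin{equation}\label{local}
{\rm Prob}\bigl(J\hbox{ has shape $i$ and }v_J(z)=v\bigr)\;\lesssim\;1/K .
\end{equation}

Cut $J$ into three parts at the times $13/3$ and $14/3$. By (S1) we may treat the parts as independent, at the cost of a factor $\kappa^2$. The first part determines $\tau$. The coordinate sum of $v$ must be $\tau'-\tau$, which prescribes the value of $\tau'$. In the last part, the prescribed time must then be the first maximizer of $z\cdot W$ on the window of radius $1/4$ around it. Two times with this property are more than $1/4$ apart, so by stationarity a given time has it with probability at most $4/L$. Finally, the first and last parts prescribe the letter counts of the middle part. By (S3) these occur with probability $O(L^{-(l-1)/2})$. This proves (\ref{local}).

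\emph{Step 3: counting crossings.} Let ${\cal B}$ be a fixed ball containing all $v_J(z)$ for blocks that have a shape. Consider the linearly independent tuples ${\bf v}=(v_1,\ldots,v_l)$ in $\Lambda\cap{\cal B}$ for which the solution $z({\bf v})$ of $z\cdot v_1=\cdots=z\cdot v_l=1$ lies in $U$. There are $O(K^l)$ of them. Let $X_{\bf v}$ be the number of tuples of blocks $J_1,\ldots,J_l$ of shapes $1,\ldots,l$ with $v_{J_i}(z({\bf v}))=v_i$ for all $i$.

Every tuple of blocks of these shapes has a crossing $z$, and it is counted in $X_{\bf v}$ for $v_i=v_{J_i}(z)$. Hence $\sum X_{\bf v}\ge(cK)^l$ with probability tending to one. On the other hand $X_{\bf v}\le Y_{\bf v}^l$, where $Y_{\bf v}$ counts the blocks $J$ that have shape $i$ and $v_J(z({\bf v}))=v_i$ for some $i$. By (\ref{local}) and (S1), any $k\le2l$ distinct blocks are all counted with probability $O(K^{-k})$. So the first $2l$ factorial moments of $Y_{\bf v}$ are bounded, and ${\bf E}\sum X_{\bf v}^2\lesssim K^l$.

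By the inequalities of Markov and Cauchy--Schwarz, with probability at least $1-\delta$ the number of ${\bf v}$ with $X_{\bf v}>0$ is at least
\[
\Bigl(\sum X_{\bf v}\Bigr)^2\Big/\sum X_{\bf v}^2\;\gtrsim\;\delta K^l .
\]
For each of these, $z({\bf v})$ is a crossing. Propositions \ref{crossings} and \ref{hyperplanes} now give $V(\sigma)\ge c_\delta n^\alpha$. The case $\delta=1/2$ gives the lower bound for the expectation.
\end{proof}

\section{Barriers in a Random Sequence}

It remains to show that ${\bf E}\,V(\sigma)\lesssim K^l$, since Markov's inequality then supplies $C_\delta$. We sort the parameters by a length scale. On large scales the optimal strings have few islands, so their points lie in a small box. On small scales, barriers cut the sequence into short pieces, which have few edge directions between them.

Each vertex of $P$ is the optimal point for some \emph{generic} $(x,\Gamma)$, meaning that the coordinates are linearly independent over the rationals. By twisting we may take $\Gamma>0$. By exchanging the two states, which replaces $x$ by $-x$, we may also take $\mu=x\cdot\pi\ge0$. It therefore suffices to fix the end values and one of the two problems, and to count the optimal points for generic parameters with $\Gamma>0$ and $\mu\ge0$.

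Let $\omega=\max_ax_a-\min_ax_a>0$, and let $\|\cdot\|$ be the $\ell^1$-norm. Then $|x\cdot\xi|\le\omega\|\xi\|/2$ for $\xi\in\R^l_0$. Put $\gamma=\Gamma$ in the plain problem and $\gamma=\Gamma-\mu$ in the twisted problem. Since $y(I)=\mu\sum_{j\in I}\chi_j+x\cdot B(I)$, in both cases
\begin{align}
y(I)+\Gamma&\;\ge\; x\cdot B(I)+\gamma&&\hbox{for every interval $I$},\label{all}\\
y(I)-\Gamma&\;\ge\; x\cdot B(I)-\gamma&&\hbox{if $I$ starts and ends at even positions}.\label{even}
\end{align}

For $A,\lambda\ge1$ consider the box
\[
\Pi_\lambda(A)=\bigl\{(s\pi+\xi,m)\;:\;|s|\le A\lambda,\ \ \xi\in\R^l_0,\ \ \|\xi\|\le A\sqrt\lambda,\ \ |m|\le A\bigr\}.
\]
Under Minkowski sums of such boxes the values of $A$ add. By (G1), the number of vertices of a lattice polytope in $\Pi_\lambda(A)$ is at most a constant times
\begin{equation}\label{box}
\bigl(A^{l+1}\lambda^{(l+1)/2}\bigr)^{l/(l+2)}\;\le\;\bigl(A+\lambda^{(l+1)/2}\bigr)^l .
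\end{equation}
For an interval $J$, let $M_\lambda(J)$ be the largest number of disjoint subintervals $I$ with $\|B(I)\|\ge\sqrt\lambda$. We call $A_\lambda(J)=1+|J|/\lambda+M_\lambda(J)$ the \emph{size} of $J$. Below, $\lambda_0$ is a sufficiently large even constant.

\begin{prop}\label{size}
Let $\lambda\ge\lambda_0$, and let $J$ be an interval.
\begin{enumerate}
\item[1.] The box $\Pi_\lambda(CA_\lambda(J))$ contains $(N(I),\varepsilon)$ for all intervals $I\subset J$ and $\varepsilon\in\{0,\pm1\}$. If $\gamma\ge\omega\sqrt\lambda$ or $\lambda=\lambda_0$, then it also contains the point of the restriction to $J$ of any optimal string.
\item[2.] If $J$ is fixed and $k\ge C(1+|J|/\lambda)$ is an integer, then ${\rm Prob}(M_\lambda(J)\ge k)\le e^{-k/8}$.
\end{enumerate}
\end{prop}

\begin{proof}
Write $M=M_\lambda(J)$. Any interval can be cut greedily into pieces with $\sqrt\lambda\le\|B\|\le\sqrt\lambda+2$ and one remainder with $\|B\|<\sqrt\lambda$. So $k$ disjoint subintervals of $J$ satisfy $\sum\|B(I)\|\le(M+k)(\sqrt\lambda+2)$. The case $k=1$ gives the first assertion.

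In an optimal string, a run $I$ of zeros flanked by ones has $y(I)+\Gamma\le0$. If $\gamma\ge\omega\sqrt\lambda$, then (\ref{all}) forces $\|B(I)\|\ge\sqrt\lambda$. So the restriction to $J$ has at most $M+1$ runs of ones, and its point lies in the box. If $\lambda=\lambda_0$, it suffices to note that all coordinates of the point are $O(|J|)$.

For part 2, let $j_0$ be the position before $J$, and let $j_{i+1}$ be the first $j>j_i$ with $\|B((j_i,j])\|\ge\sqrt\lambda/2$. Every subinterval of $J$ with $\|B\|\ge\sqrt\lambda$ contains some $j_i$. By (S1) and (S2), there is $c>0$ such that each gap $j_{i+1}-j_i$ exceeds $c\lambda$ with conditional probability at least $1/2$, given the letters up to $j_i$. If $M\ge k$, then at most $|J|/(c\lambda)\le k/4$ of the first $k$ gaps do so. Comparison with a binomial variable and Hoeffding's inequality finish the proof.
\end{proof}

The parameters with $\gamma\ge\omega\sqrt L$ can be dealt with at once. Their optimal points lie in $\Pi_L(CA)$ with $A=A_L([1,n])$, and part 2 gives ${\bf E}A^l\lesssim K^l$. These points are the vertices of their own convex hull, so by (\ref{box}) their expected number is $O(K^l)$.

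We divide the remaining parameters into \emph{classes}, each with a \emph{scale} $\lambda$. First, for each $\lambda=4^k\lambda_0\le L$ with $k\ge0$, take the parameters with $\omega\sqrt\lambda\le\gamma<2\omega\sqrt\lambda$. The parameters with $\gamma<\omega\sqrt{\lambda_0}$ form a further set, of scale $\lambda_0$. Then subdivide these sets according to the letters $a$ and $b$ at which $x$ is largest and smallest, and according to the position of each coordinate of $x$ relative to $\pm\Gamma$. There are $O(1)$ classes of each scale.

\begin{prop}\label{uniform}
For each class, of scale $\lambda$, there is a set of words of length $10\lambda$, of probability at least $c$, with the following property. If one of them occupies the positions $(s,s+10\lambda]$ with $s$ even, then all optimal strings for all parameters in the class agree at position $s+5\lambda$. The constant $c>0$ does not depend on the class.
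\end{prop}

\begin{proof}
We use Proposition \ref{barrier} with $J=[s+2,s+10\lambda-2]$, $I_1=[s+2,s+4\lambda]$ and $I_2=[s+6\lambda,s+10\lambda-2]$. Both $I_1$ and $I_2$ have even ends and length at least $3\lambda$.

Suppose $\omega\sqrt\lambda\le\gamma<2\omega\sqrt\lambda$. Take the words with
\[
\bigl\|B((s,s+j])-j\,(e_a-e_b)/\sqrt\lambda\,\bigr\|\;\le\;\sqrt\lambda/2\qquad\hbox{for }0\le j\le10\lambda .
\]
Their probability is bounded below by (S2). Every subinterval satisfies $x\cdot B(I)\ge\omega|I|/\sqrt\lambda-\omega\sqrt\lambda/2$. This exceeds $-\gamma$ always, and it exceeds $\gamma$ for $I_1$ and $I_2$. By (\ref{all}) and (\ref{even}), Proposition \ref{barrier} applies.

Suppose $\gamma<\omega\sqrt{\lambda_0}$. Since $\lambda_0$ is a constant, one word is enough. In the plain problem, $x_a\ge\mu+\pi_b\omega>\pi_b\Gamma/\sqrt{\lambda_0}$. So the word $aa\cdots a$ works, provided that $\lambda_0$ was chosen with $3\pi_b\sqrt{\lambda_0}>1$ for all $b$. In the twisted problem, if some letter $a'$ has $|x_{a'}|>\Gamma$, then placing it at $s+5\lambda$ forces the state there, because changing one state changes $m$ by at most one. Otherwise all coordinates of $x$ are less than $\Gamma$ in absolute value, and we take the word $baba\cdots ba$. Two adjacent positions have $y=\omega$, so every subinterval has $y>-\Gamma$. Finally $y(I_i)\ge x_a+\lambda_0\omega>\mu+\gamma=\Gamma$.
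\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{typical}]
Fix a class of scale $\lambda$. Cut $[1,n]$ into blocks of length $10\lambda$ and a remainder. Mark the positions $1$ and $n$, and the midpoint of each block that carries a word from Proposition \ref{uniform}. The states at marked positions are the same throughout the class. Call the closed interval between two consecutive marks a \emph{segment}. An optimal string restricts to an optimal string on each segment. Up to a fixed translation, its point is the sum of the points of these restrictions.

Let $Z_i$ be the size of the segment that starts in the middle of the $i$th block, with $Z_i=0$ if that block is not marked. Let $Z_0$ be the size of the first segment. By (S1), the segment in question is longer than $10\lambda(k+2)$ with probability at most $(1-c/\kappa)^k$. Otherwise it lies in a fixed interval of that length, to which part 2 of Proposition \ref{size} applies. Hence ${\rm Prob}(Z_i>t)\lesssim e^{-ct}$, uniformly in $i$ and in the class.

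Put $u=L/\lambda\ge1$ and $T=u^{1/4}$. Call a segment \emph{large} if its size exceeds $T$, and \emph{small} otherwise. Let $D$ be the total size of the large segments. There are $O(n/\lambda)=O(Ku)$ blocks, so the triangle inequality for $l$th moments gives
\begin{equation}\label{large}
({\bf E}D^l)^{1/l}\;\lesssim\;Ku\,e^{-cT}.
\end{equation}

We now build a lattice polytope $Q$ as a Minkowski sum with two kinds of summands.
\begin{enumerate}
\item[1.] For each large segment $J$, take the convex hull of the points of the restrictions to $J$ of all strings that are optimal somewhere in the class.
\item[2.] For each non-zero integer vector in $\Pi_\lambda(CT)$ of height $0$ or $\pm1$, take the line segment joining it to the origin. There are $O(T^l\lambda^{(l+1)/2})$ of these.
\end{enumerate}
Here $C$ is the constant in part 1 of Proposition \ref{size}. By that proposition, $Q$ lies in $\Pi_\lambda(A)$ with
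\[
A\;\lesssim\;D+T^{l+1}\lambda^{(l+1)/2}\;=\;D+Ku^{-(l+1)/4}.
\]

Suppose that two parameter vectors in the class select the same vertex of $Q$. Then they select the same vertex of every summand. In particular they have the same optimal point on each large segment. Now move from one parameter vector to the other along a straight line. On the way $\Gamma$ stays positive, and the score does not vanish on any vector used in item 2. For a small segment $J$, these vectors include all non-zero $(N(I),\varepsilon)$ with $I\subset J$. By Proposition \ref{edges}, applied to $J$ with its fixed end values, the optimal point on $J$ is unique all along the line. It is therefore constant. So the two parameter vectors have the same optimal point on every segment, and hence on $[1,n]$.

We conclude that the class has at most as many optimal points as $Q$ has vertices. By (\ref{box}) and (\ref{large}), their expected number is at most a constant times
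\[
K^l\Bigl(u^{-(l+1)/4}+u\exp(-cu^{1/4})\Bigr)^l .
\]
The values $u\ge1$ form a geometric progression with ratio $4$, and each belongs to $O(1)$ classes. The sum over all classes is therefore $O(K^l)$.
\end{proof}

\section{Summary}

The table lists the exponents of $n$ in the number of explanations for the two-state model. The last two columns are exact orders of growth.
\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
Alphabet & Bound in \cite{PS1,PS2} & Worst case & Random sequence\\ \hline
Binary, $l=2$ & $10/3$ & $4/3$ & $6/5$\\
DNA, $l=4$ & $21/4$ & $16/5$ & $20/7$\\ \hline
\end{tabular}
\end{center}
These results have several consequences for parametric inference:
\begin{itemize}
\item The typical exponent depends only on the size of the alphabet. Base composition does not affect it, and neither does the presence of true islands in the source.
\item A typical sequence has polynomially fewer explanations than the worst one, by a factor of order $n^{12/35}$ for DNA.
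\item Polytope propagation lists the vertices for every prefix of $\sigma$. On random DNA the expected total number of vertices that it lists is $\Theta(n^{27/7})$.
\item For a typical DNA sequence, any method that lists all explanations needs $\Omega(n^{20/7})$ steps. This supports the advice in \cite[\S5]{PS1} to specialize parameters, or to compute a single normal cone, in large problems.
\end{itemize}

We have not shown that $V(\sigma)/n^\alpha$ converges. We also do not know the typical exponent for three or more hidden states, or for pair hidden Markov models. Our upper bounds use Proposition \ref{edges}, whose proof is specific to two states.

\begin{thebibliography}{99}

\bibitem{AG} A. Allahverdyan and A. Galstyan: On maximum a posteriori estimation of hidden Markov processes, arXiv:0906.1980.
\bibitem{An} G. E. Andrews: A lower bound for the volume of strictly convex bodies with many boundary lattice points, Trans. Amer. Math. Soc. 106 (1963) 270--279.
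\bibitem{BV} I. B\'ar\'any and A. M. Vershik: On the number of convex lattice polytopes, Geom. Funct. Anal. 2 (1992) 381--393.
\bibitem{Bi} P. Billingsley: Convergence of Probability Measures, Wiley, 1968.
\bibitem{DHWSP} C. Dewey, P. Huggins, K. Woods, B. Sturmfels and L. Pachter: Parametric alignment of Drosophila genomes, PLoS Computational Biology 2 (2006) e73.
\bibitem{EW} S. Elizalde and K. Woods: Bounds on the number of inference functions of a graphical model, Statistica Sinica 17 (2007) 1395--1415.
\bibitem{GBN} D. Gusfield, K. Balasubramanian and D. Naor: Parametric optimization of sequence alignment, Algorithmica 12 (1994) 312--326.
\bibitem{KS} S. V. Konyagin and K. A. Sevast'yanov: A bound, in terms of its volume, for the number of vertices of a convex polyhedron when the vertices have integer coordinates, Funct. Anal. Appl. 18 (1984) 11--13.
\bibitem{Ku} E. Kuo: Viterbi sequences and polytopes, arXiv:math/0401342.
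\bibitem{LK} J. Lember and A. Koloydenko: Infinite Viterbi alignments in the two state hidden Markov models, arXiv:0711.0928.
\bibitem{Li} F. Liu: Higher integrality conditions, volumes and Ehrhart polynomials, arXiv:0911.2051.
\bibitem{PS1} L. Pachter and B. Sturmfels: Parametric inference for biological sequence analysis, Proc. Natl. Acad. Sci. USA 101 (2004) 16138--16143; arXiv:q-bio/0401033.
\bibitem{PS2} L. Pachter and B. Sturmfels: Tropical geometry of statistical models, Proc. Natl. Acad. Sci. USA 101 (2004) 16132--16137; arXiv:q-bio/0311009.
\bibitem{Sc} R. Schneider: Convex Bodies: The Brunn--Minkowski Theory, second edition, Cambridge University Press, 2014.
\bibitem{Vi} C. Vinzant: Lower bounds for optimal alignments of binary sequences, arXiv:0807.0051.

\end{thebibliography}
\end{document}
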